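# Tight Sample Complexity Bounds for Score Matching with DDPM

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Parulekar, Price and Xun [GPPX24] analyzed the diffusion model obtained by fitting a ReLU network, with $P$ parameters and depth $D$, at each time step. They showed that $\widetilde O(d^2PD\log^3(1/\gamma)/\varepsilon^5)$ samples suffice for total variation error $\varepsilon$ and Wasserstein error $\gamma$. We determine how far this bound can be improved for their algorithm. Its sample complexity *grows linearly with the number of sampling steps*: $N$ steps require $\Omega(NPD/\varepsilon)$ samples, even when the data is a single point. With the best schedule, the sample complexity is $\widetilde\Theta(dPD\log^{3/2}(1/\gamma)/\varepsilon^2)$. Bounding the hypotheses removes the dependence on $N$ but not on $d$: for bounded classes of size $H$, the answer is $\widetilde\Theta(d\log H\log(1/\gamma)/\varepsilon^2)$.

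## 1 Introduction

A diffusion model builds a sampler for an unknown distribution $q$ on $\mathbb R^d$ in two stages. *Training* estimates the scores $s_t=\nabla\log q_t$, where $q_t$ is the law of
$$e^{-t}y+\sigma_tz,\qquad y\sim q,\quad z\sim\mathcal N(0,I_d),\quad \sigma_t^2=1-e^{-2t}.$$
*Sampling* fixes a schedule $t_0>\dots>t_N\ge0$ and runs the reverse SDE with the estimate $\hat s_i\approx s_{t_i}$ frozen during step $i$. With $h_i=t_i-t_{i+1}$ and independent standard Gaussians $x_0,\zeta_0,\zeta_1,\dots$, this is the DDPM sampler [HJA20]:
$$x_{i+1}=e^{h_i}x_i+2(e^{h_i}-1)\,\hat s_i(x_i)+\sqrt{e^{2h_i}-1}\;\zeta_i.\tag{1}$$
Let $m_2^2=\mathbb E_q\|y\|^2$. The output is *$(\varepsilon,\gamma)$-close* to $q$ if its law is within $\varepsilon$ in TV of a distribution that is within $\gamma m_2$ of $q$ in 2-Wasserstein distance. We write $L=\log(1/\gamma)$.

Gupta et al. [GPPX24] studied the following algorithm.

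**Setting 1.1.** Draw $m$ samples $y\sim q$. For each $i<N$, draw a fresh $z$ for every sample, and let $\hat s_i$ be any minimizer, over a class $\mathcal H_i$, of the empirical average of
$$\big\|f(e^{-t_i}y+\sigma_{t_i}z)+z/\sigma_{t_i}\big\|^2 .$$
Then run (1). In the main case, every $\mathcal H_i$ is the class $\mathcal F$ of fully connected ReLU networks with depth $D$, width $w\ge d$, and $P\asymp w^2D$ parameters of magnitude at most $\Theta$, where $\Theta\ge2$.

They proved that $\widetilde O(d^2PDL^3/\varepsilon^5)$ samples suffice. Their key idea is to let $\hat s_i$ be arbitrarily wrong on a small fraction of $q_{t_i}$. A union bound then shows that the sampler avoids these outliers at all $N$ steps, which puts a factor $N$ into the sample complexity. Their hard instances concern $L^2$ score error, and leave open whether any of these factors is needed for sampling. We ask:

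> Does a sampler with more steps really need more training data? What are the true exponents of $d$, $1/\varepsilon$ and $\log(1/\gamma)$?

### 1.1 Our Results

We answer both questions with matching lower and upper bounds. Throughout, $c$ and $C$ are absolute constants, and we work in the high-precision regime $\varepsilon\le c$, $\gamma\le(\varepsilon/d)^C$. Let $\lambda=\log(dL/\varepsilon)$. The notation $\widetilde O$ hides powers of $\lambda$, $\log(P\Theta)$ and $\log\log H$, but never a power of $L$. We use the following versions of the assumptions in [GPPX24].

- **A1.** $\sqrt d/2\le m_2\le2\sqrt d$.
- **A2.** Each $\mathcal H_i$ contains an $f$ with $\mathbb E_{q_{t_i}}\|f-s_{t_i}\|^2\le\eta/\sigma_{t_i}^2$, where $\eta=(\varepsilon/dL)^8$.

The *sample complexity* of a schedule is the least $m_0$ with the following property. For all $m\ge m_0$ and all $q$ satisfying A1 and A2, with probability $0.99$, every choice of minimizers gives an $(\varepsilon,\gamma)$-close output. A schedule is *consistent* if its sample complexity is finite for every network size. The schedule of [GPPX24] is of this kind.

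The network lower bounds need a mild size condition. With $h_{\min}=\min(1,\min_ih_i)$, it is
$$w\ge Cd,\qquad D\ge C\log^2w+C\log\frac N{\varepsilon h_{\min}}.\tag{2}$$
For the usual schedules the last term is $O(L)$.

**Theorem 1.2 (Main Theorem).** *For every consistent schedule and every network size satisfying (2), the sample complexity is*
$$\Omega\left(\frac{d\,PD\,\log^{3/2}(1/\gamma)}{\varepsilon^2\,\lambda^5}\right).$$
*Conversely, one schedule has sample complexity $\widetilde O(dPD\log^{3/2}(1/\gamma)/\varepsilon^2)$ for all network sizes.*

**More steps need more samples.** The main reason for Theorem 1.2 is that the union bound over steps cannot be avoided. Put $\tau_i=e^{2t_i}-1$. Call a schedule *regular* if
$$Cd/\varepsilon^2\le\tau_0\le1/\gamma,\qquad\gamma^3\le\tau_N\le\gamma^2/16,\qquad\log(\tau_i/\tau_{i+1})=O(L/N),$$
and $CdL^{3/2}/\varepsilon\le N\le(dL/\varepsilon)^4$.

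**Theorem 1.3.** *Under (2), every $N$-step schedule has sample complexity $\Omega(NPD/\varepsilon)$. This holds even when $q$ is a point mass whose scores lie exactly in $\mathcal F$. Every regular schedule has sample complexity $\widetilde O(NPD/\varepsilon)$.*

Up to the choice of constants, the schedule of [GPPX24] is regular with $N\asymp dL^2/\varepsilon^2$. Its sample complexity is therefore $\widetilde\Theta(dPDL^2/\varepsilon^3)$. Taking fewer steps saves samples, and the next lemma limits the saving.

**Lemma 1.4.** *For any schedule with $N\le dL^{3/2}/(\varepsilon\lambda^5)$, there is a $q$ satisfying A1 such that DDPM with exact scores is not $(2\varepsilon,\gamma)$-close to $q$.*

**Barrier for bounded classes.** Theorem 1.3 uses an unfavorable minimizer with very large outputs. One might hope that the factor $d$ disappears once such outputs are forbidden, but it does not. Call $\mathcal H_i$ *bounded* if its members have norm at most $C_0\sqrt{d+\lambda}/\sigma_{t_i}$ everywhere, for a fixed large constant $C_0$. This is the natural size of a score. Here the sample complexity is also a worst case over the classes.

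**Theorem 1.5.** *Let $d,H\ge C$.*

*(a) For bounded classes of size at most $H$, every schedule with $N\le\min(H^c,\gamma^{-1/4})$ has sample complexity $\Omega(dL\log H/\varepsilon^2)$, however ties are broken. Every regular schedule has sample complexity $\widetilde O(dL\log H/\varepsilon^2)$.*

*(b) Let $\delta\le1/2$ and $m=\lfloor c\,d\log H/(\varepsilon^2\delta)\rfloor$. There are a distribution $q$, a time $t$, and a class of size at most $H$ containing $s_t$, such that with probability $0.9$ every minimizer $\hat s$ has $\Pr_{q_t}[\|\hat s-s_t\|>\varepsilon/\sigma_t]>\delta$.*

Part (b) matches the quantile-error bound for finite classes in [GPPX24, Lemma A.2], up to logarithms, simultaneously in $d$, $\varepsilon$, $\delta$ and $\log H$.

## 2 Related Work

On the *training* side, Block et al. [BMR20] gave bounds polynomial in $1/\gamma$ and exponential in $D$, and [GPPX24] improved both dependences exponentially. Gaur et al. [GTK+25] obtain an $\varepsilon^{-4}$ rate for SGD under a Polyak–Łojasiewicz condition, with exponential dependence on depth. They also found a missing factor in an earlier $\varepsilon^{-3}$ claim of [GPPX24]. Theorem 1.3 shows that $\varepsilon^{-3}$ is nevertheless the true rate for that schedule. Kumar et al. [KNS25] prove nearly dimension-free bounds for smooth classes trained jointly across times. Theorem 1.5 shows that this is impossible for general classes in Setting 1.1. Zhou [Zho26] shows that small score errors need not give Wasserstein convergence, and studies clipping as a remedy.

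On the *sampling* side, the $\widetilde O(d/\varepsilon^2)$ step bound of [BDDD24] was improved to $\widetilde O(d/\varepsilon)$ by Li and Yan [LY25]. Jain and Zhang [JZ25] obtain $\widetilde O(dL^{3/2}/\varepsilon)$ steps for a closely related sampler. Our sampling upper bound adapts the reference process of [JZ25, JZL25] to outliers. Jiao et al. [JZL25] also prove a KL lower bound of $\Omega(d/N^2)$ for standard schedules. We need a lower bound that covers all schedules, tracks $L$, and survives the Wasserstein slack, so we prove Lemma 1.4 from scratch.

Our constructions use several existing ideas. Random codes with a narrow critical window underlie the query lower bounds of [XP26, CCC+26]. Examples in which score errors add up over scales appear in [CCC+26, GMRR26]. The table lookup is the bit-extraction technique of [BHLM19], and the product test functions follow Salem and Zygmund [SZ47].

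## 3 Proof Overview

We often use the coordinates $X_i=e^{t_i}x_i$. Let $\phi_\tau$ be the density of $\mathcal N(0,\tau I)$ and let $v_\tau=\nabla\log(q*\phi_\tau)$. Put $\Delta_i=\tau_i-\tau_{i+1}$ and $\theta_i=\Delta_i/\tau_i$. Then (1) becomes
$$X_{i+1}=X_i+\kappa_i\Delta_i\,\hat v_i(X_i)+\sqrt{\Delta_i}\,\zeta_i,\qquad X_0\sim\mathcal N(0,(1+\tau_0)I),\tag{3}$$
where $\hat v_i(X)=e^{-t_i}\hat s_i(e^{-t_i}X)$ and $\kappa_i=2/(1+e^{-h_i})$. We have $0\le\kappa_i-1\le\min(1,\Delta_i/(1+\tau_{i+1}))$, and $\sqrt{\tau_i}\,\|\hat v_i-v_{\tau_i}\|=\sigma_{t_i}\|\hat s_i-s_{t_i}\|$ at corresponding points.

### 3.1 Training

**Lower bound.** For a point mass the true score has zero loss, so any network that agrees with it on the training inputs is a minimizer. A network can store about $PD$ bits. We use them to mark thin slabs that contain no training input and have total mass about $PD/m$. On these slabs the network throws the sample far away. The slabs are much thinner than one step of noise, so every step has a fresh chance to hit one. The failure probability is then about $NPD/m$.

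**Upper bound.** The analysis of [GPPX24] treats every error above $\varepsilon/\sigma_t$ as an outlier. We raise this threshold to about $\sqrt d/\sigma_t$. Errors above it have mass $\widetilde O(PD/m)$, and errors below it can be charged to the KL divergence.

### 3.2 Sampling

Lemma 1.4 needs a lower bound on the error of the *output*, which Girsanov's theorem does not provide. We first take a target $\rho$ on a torus and start the sampler from the uniform distribution $\mathsf U$. We compare it with a chain whose marginals stay exactly uniform, but whose steps are correlated with the Hessian of the smoothed log-density. This shows that the output $\hat\rho$ is too close to uniform: $\mathrm{KL}(\mathsf U\|\hat\rho)$ falls short of $\mathrm{KL}(\mathsf U\|\rho)$. The bounded function $1/\rho$ detects the shortfall.

When $\rho$ is a random code on a flat background, the shortfall is of order $d\theta$ for small relative steps $\theta\approx L/N$. We place copies of $\rho$ at about $L$ separated scales. Their errors are nearly independent, so the total error is about $d\theta\sqrt L\approx dL^{3/2}/N$.

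## 4 Hardness for Bounded Classes

Theorem 1.5 rests on a distribution for which *one bit* of a hypothesis can lower the training loss by $\Omega(d)$. This happens at inputs where the posterior is split between a single atom and a diffuse background.

**Lemma 4.1.** *Let $k\ge C$ and $\tau_+^4\le\tau_-\le\tau_+\le k^{-10}$. Fix at most $1/\tau_+$ noise levels in $[\tau_-,\tau_+]$. There is a distribution $\mu$ on $[0,1]^k$ with the following property at each of these levels $\tau$. For $y\sim\mu$ and $X=y+\sqrt\tau z$, there are a set $U$ with*
$$\Pr[X\in U]\ge\frac c{k(1+\log(\tau_+/\tau_-))}$$
*and a function $z^*$ such that, on $U$,*
$$\Pr[z=z^*(X)\mid X]\ge\tfrac13,\qquad\|z^*(X)-\mathbb E[z\mid X]\|\ge\tfrac{\sqrt k}{10},\qquad\|z^*(X)\|,\ \|\mathbb E[z\mid X]\|\le2\sqrt k .$$

We put $\mu$ on the last $d-1$ coordinates. A class of size $H$ can then guess $z^*$ correctly on about $\log H$ training points, lowering the normalized average loss by about $d\log H/m$. We attach to every guessing hypothesis the same error in the *first* coordinate, of slightly smaller squared size. The minimizer accepts this error in exchange for the gain. We choose the error so that the first coordinate follows the scores of a different distribution, at distance about $\sqrt{dL\log H/m}$. The proofs are in Appendix D.

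## 5 Conclusion and Future Work

For the algorithm of [GPPX24], the exponents $(2,5,3)$ of $(d,1/\varepsilon,\log\frac1\gamma)$ can be lowered to $(1,2,\frac32)$ and no further. For bounded finite classes they are $(1,2,1)$.

These are lower bounds for Setting 1.1, and they do not apply to every learner. The network bounds concern the worst global minimizer, and say nothing about the one found by SGD. Theorem 1.2 does not cover schedules tailored to the data or to one network size. Finally, the distributions in Lemmas 1.4 and 4.1 use exponentially many points. We do not know whether the factor $d$ in Theorem 1.5 persists for bounded networks of polynomial size.

## A Sample Complexity Grows with the Number of Steps

We prove the lower bound of Theorem 1.3. Let $q$ be the point mass at $\mathbf 1=(1,\dots,1)$. Its score $s_t(x)=-(x-e^{-t}\mathbf 1)/\sigma_t^2$ has zero loss on every sample. Write $h=h_{\min}$, and write $x^{(1)}$ for the first coordinate of $x$.

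By Lemma E.3 and (2), a table with $V\asymp w^2D^2\asymp PD$ cells fits in width $w/2$ and depth $D/2$. Suppose $m\le cNV/\varepsilon$. Let $K$ be the least multiple of $V$ that is at least $2m$, and set
$$R=10+2\sqrt{\log(mN)},\qquad u(x)=K\cdot\operatorname{dist}\big(2x^{(1)}/\sqrt h,\ 2\mathbb Z\big)\in[0,K].$$

**The minimizers.** With probability at least $0.9$, all $mN$ training inputs have $|x^{(1)}|\le R-1$. Condition on such a training set and fix $i$. Split $[0,K]$ into $K/V$ blocks of $V$ open unit cells. Some block receives at most $mV/K\le V/2$ of the $m$ values $u(x)$, so at least $V/2$ of its cells are empty. Let $\psi_i:\mathbb R\to[0,1]$ equal $1$ on the middle half of each of these empty cells and vanish outside these cells, as in Lemma E.3. Define
$$\hat s_i(x)=s_{t_i}(x)+\frac{10R}h\Big(\psi_i(u(x))+\big(|x^{(1)}|-R+1\big)_+\Big)e_1.\tag{4}$$

We need $u$ to be computed correctly only for $|x^{(1)}|\le R$. This takes $O(\log(R/h))$ iterations of the tent map, followed by a multiplication. Multiplying by a constant $M$ takes $O(\log M)$ layers with weights at most $2$, and $\sigma_{t_i}^2\ge h/2$. So $s_{t_i},\hat s_i\in\mathcal F$ by (2). The added term vanishes on the training inputs, so $\hat s_i$ is a global minimizer.

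**The sampler.** Call $x$ *bad at step $i$* if $|x^{(1)}|\ge R$ or $\psi_i(u(x))=1$. Suppose $x_i$ is bad, and let $M=\max(|x_i^{(1)}|,R)$. The bracket in (4) is at least $M/R$, and $|s_{t_i}^{(1)}(x_i)|\le4M/h$. Hence $\hat s_i^{(1)}(x_i)\ge6M/h$. Since $1-e^{-h_i}\ge h/2$, equation (1) gives
$$x_{i+1}^{(1)}\ge e^{h_i}\big(-M+6M-|\zeta_i^{(1)}|\big),$$
which is at least $R$ if $|\zeta_i^{(1)}|\le R$. So, conditionally on the first bad iterate, $x_N^{(1)}\ge R$ with probability at least $1-2Ne^{-R^2/2}\ge0.99$.

Given the earlier iterates, $x_i^{(1)}$ is Gaussian with variance at least $h$. Modulo the period $\sqrt h$ of $u$, its density is therefore at least half the uniform density. The set $\{\psi_i(u(x))=1\}$ fills at least a $V/(4K)$ fraction of each period. So each step is bad with conditional probability at least $V/(8K)$, and
$$\Pr[x_N^{(1)}\ge10]\ \ge\ 0.99\left(1-\exp\Big(-\frac{NV}{8(2m+V)}\Big)\right)\ >\ 2\varepsilon .$$
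An $(\varepsilon,\gamma)$-close output gives this event probability at most $\varepsilon+\gamma^2d/81<2\varepsilon$. ∎

**Remark.** Take $\mathcal H_i$ to consist of all networks (4) that mark at least $V/2$ cells of one block, together with $s_{t_i}+\sqrt\eta\,e_1$. This subclass of $\mathcal F$ satisfies A2, and its last member has positive loss. For this subclass, *every* choice of minimizers fails.

## B Sampling with a Short Schedule

We prove Lemma 1.4. Integrals over the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ are with respect to the uniform measure $\mathsf U$. For a smooth positive density $\rho$ on $\mathbb T^k$, define
$$f_u=\log(\rho*\phi_u),\qquad J(u)=\int\|\nabla f_u\|^2,\qquad G(u,\delta)=\int\|\phi_{\delta/2}*\nabla^2f_u\|_F^2.$$
The heat equation gives $\frac d{du}\int f_u=J(u)/2$. Hence $\mathrm{KL}(\mathsf U\|\rho)=-\int f_0=\frac12\int_0^\infty J$.

### B.1 One Scale

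**Lemma B.1.** *Start from $Y\sim\mathsf U$ and apply finitely many steps $Y\leftarrow Y+\delta_i\nabla f_{u_i}(Y)+\sqrt{\delta_i}\zeta_i$. Let $\hat\rho$ be the final density. Call step $i$ short if $\delta_i\|\nabla^2f_{u_i}\|_{\rm op}\le1$ everywhere. Then*
$$\int\frac{\hat\rho}\rho-1\ \ge\ \frac12\Big(\int_0^\infty J-\sum_i\delta_iJ(u_i)\Big)+\frac1{16}\sum_{i\text{ short}}\delta_i^2\,G(u_i,\delta_i).$$

*Proof.* Fix a step and drop its index. Let $M=\phi_{\delta/2}*\nabla^2f_u$. Let $\Gamma=\delta M/4$ if the step is short, and $\Gamma=0$ otherwise. Draw $o\sim\mathsf U$ and, given $o$, a centered Gaussian pair $(a,b)$ with covariance
$$\frac\delta2\begin{pmatrix}I&\Gamma(o)\\ \Gamma(o)&I\end{pmatrix}.$$
Each of $a$ and $b$ is separately independent of $o$. So $Y=o+a$ and $Y'=o+b$ are both uniform.

We compare three laws for a position and an increment. Let $\mathsf R$ be the law of $(Y,b-a)$. Let $\mathsf F=\mathsf U\otimes\mathcal N(0,\delta I)$, which is the same construction with $\Gamma=0$. Let $\mathsf S$ be the law of the sampler's step from a uniform position. By data processing,
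$$\mathrm{KL}(\mathsf R\|\mathsf F)\le-\tfrac12\int\log\det(I-\Gamma^2)\le\int\|\Gamma\|_F^2 .$$
Also $\log\frac{d\mathsf S}{d\mathsf F}=\langle\nabla f_u(Y),b-a\rangle-\frac\delta2\|\nabla f_u(Y)\|^2$. Gaussian integration by parts and $\int\operatorname{tr}M=0$ give
$$\mathbb E_{\mathsf R}\langle\nabla f_u(o+a),b-a\rangle=\frac\delta2\int\langle\Gamma-I,M\rangle=\frac\delta2\int\langle\Gamma,M\rangle .$$
Therefore $\mathrm{KL}(\mathsf R\|\mathsf S)\le\frac\delta2J(u)-\frac{\delta^2}{16}G(u,\delta)\mathbf 1[\text{short}]$.

The Markov chain that makes its steps according to the laws $\mathsf R$ is uniform at all times. By the chain rule and data processing, $\mathrm{KL}(\mathsf U\|\hat\rho)$ is at most the sum of these bounds. Finally,
$$\int\hat\rho/\rho-1\ge\int\log(\hat\rho/\rho)=\mathrm{KL}(\mathsf U\|\rho)-\mathrm{KL}(\mathsf U\|\hat\rho).\qquad∎$$

**Lemma B.2.** *For every $k\ge1$ there are a smooth density $\rho\ge1/2$ on $\mathbb T^k$ and numbers $a<a'$, both of order $k^{-2}$, such that:*

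1. *$\|\nabla f_u\|^2+\|\nabla^2f_u\|_{\rm op}\le Ck\log(2k)/(u+a)$ everywhere, for all $u\ge0$.*
2. *$\int_a^{a'}J\ge1$.*
3. *$\int_a^{a'}u\,G(u,\theta u)\,du\ge ck$ for all $\theta\le1/k$.*

*Proof.* Let $\ell=100k$, $M=\ell^k$, $2a=10^{-6}/\ell^2$ and $a+a'=100/\ell^2$. Let $\bar\phi_s$ be the periodization of $\phi_s$, and note that $\bar\phi_{2s}\le\bar\phi_{2s}(0)\le(1+(4\pi s)^{-1/2})^k$. For independent uniform points $y_1,\dots,y_M$, put
$$W_s=\frac1M\sum_n\bar\phi_s(\cdot-y_n),\qquad\rho=\frac{1+W_a}2 .$$
Then $\rho*\phi_u=(1+W_s)/2$ with $s=u+a$.

*Part 1.* View $(1+W_s)/2$ as a periodic measure smoothed by noise $\sqrt s\,z$. Then
$$\mathbb E\big[e^{\|z\|^2/4}\mid x\big]=2^{k/2}\frac{1+W_{2s}(x)}{1+W_s(x)}\le(Ck)^k .$$
So $\mathbb E[\|z\|^2\mid x]\le Ck\log(2k)$, and Lemma E.2 gives the claim.

*Part 2.* Using $\log(1+x)\le\sqrt x$ and subadditivity of the square root,
$$\int\log(1+W_s)\le\sqrt M\int_{\mathbb R^k}\sqrt{\phi_s}=(8\pi s\ell^2)^{k/4}.$$
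At $s=2a$ this is at most $0.08$, so $-\int f_a\ge0.6$. Next, $-\log x\le1-x+2(1-x)^2$ for $x\ge1/2$. At $s=a+a'$ this gives
$$\mathbb E\Big[-\int f_{a'}\Big]\le\tfrac12\,\mathbb E\int(W_s-1)^2\le\frac{\bar\phi_{2s}(0)}{2M}\le0.02.$$
So with probability at least $0.8$ we have $-\int f_{a'}\le0.1$, which implies Part 2.

*Part 3.* Let $\mathcal V(u)=\int(f_u-\int f_u)^2$. The mean of $f_u(x)$ over the points $y_n$ does not depend on $x$. Deleting $y_n$ changes $f_u(x)$ by at most $\log(1+\bar\phi_s(x-y_n)/M)$. The Efron–Stein inequality therefore gives
$$\mathbb E\,\mathcal V(u)\le M\int\log^2\Big(1+\frac{\bar\phi_s}M\Big)\le2M\int_{\mathbb R^k}\log^2\Big(1+\frac{\phi_s}M\Big)+8ks .$$
The second step uses $\log^2(1+x+x')\le2\log^2(1+x)+2x'$, and the fact that $\phi_s$ has mass at most $4ks$ outside $[-\frac12,\frac12]^k$.

The first term on the right equals $2\,\mathbb E_z[\log^2(1+\omega)/\omega]$, where $\omega=(2\pi s)^{-k/2}e^{-\|z\|^2/2}/M$. For fixed $z$ we have $|ds/s|=\frac2k|d\omega/\omega|$. Since $\int_0^\infty\log^2(1+\omega)\,\omega^{-2}d\omega<\infty$, we get $\mathbb E\int_a^{a'}\mathcal V(u)\,du/u\le C/k$. By Markov's inequality we can fix points for which Part 2 holds and
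$$\int_a^{a'}\mathcal V(u)\frac{du}u\le\frac Ck,\qquad\int_a^{a'}u\int\|\nabla^2f_u\|_F^2\,du\le Ck.\tag{5}$$
The second bound holds for all points, by $\rho\ge1/2$ and the Fisher information identity in Lemma E.2.

Consider the measure $\|\xi\|^2|\hat f_u(\xi)|^2du$ on $[a,a']\times2\pi\mathbb Z^k$. It has mass at least $1$ by Part 2. The bounds (5) control its integrals of $(u\|\xi\|^2)^{-1}$ and of $u\|\xi\|^2$. So it puts mass at least $1/2$ on $\{ck\le u\|\xi\|^2\le Ck\}$. The quantity in Part 3 is its integral of $u\|\xi\|^2e^{-\theta u\|\xi\|^2/2}$, which is thus at least $ck$. ∎

### B.2 Choosing the Scales

Fix a schedule with $N\le dL^{3/2}/(\varepsilon\lambda^5)$.

We may assume $\tau_N\le\gamma$. To see this, run (3) with the exact scores of the point mass at $\mathbf 1$. Each coordinate of $X_i$ is Gaussian, with variances obeying $\mathsf v_{i+1}=(1-\kappa_i\theta_i)^2\mathsf v_i+\Delta_i$. Since $(1-\kappa_i\theta_i)^2\ge1-4\theta_i$, induction gives $\mathsf v_i\ge\tau_i/4$. If $\tau_N>\gamma$, then $x_N^{(1)}$ has variance at least $\gamma/8$, and the output is not $(2\varepsilon,\gamma)$-close to the point mass.

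We regard $X_0$ as the result of an extra driftless step that starts from the origin at $\tau_{-1}=1+2\tau_0$. The $N+1$ steps then cover $[\gamma,1]$.

Let $\Lambda=\lceil(dL/\varepsilon)^{C_1}\rceil$. Call a quantity *negligible* if it is at most $(dL)^C\Lambda^{-1/2}$, with $C$ independent of $C_1$. We choose $C_1$ so that the negligible terms below total less than $\varepsilon$. Our assumption on $\gamma$ ensures $\log\Lambda\le L/1000$.

For a scale $r>0$, call step $i$ *active* if $r^2/\Lambda<\tau_i\le r^2\Lambda/2$. Run the chain of Lemma B.1 over the active steps, with $\rho$ from Lemma B.2 and
$$u_i=\tau_i/r^2,\qquad\delta_i=\min(\theta_iu_i,\ u_i-1/\Lambda).$$
Define $\beta(r)=\int\hat\rho/\rho-1\in[-1,1]$.

**Lemma B.3.** *There are $k\le d$ and scales $r_j=r_1\Lambda^{1-j}$ for $1\le j\le n$, with $\gamma^{0.45}\le r_j^2\le\gamma^{0.3}$, such that for $b=\lfloor d/k\rfloor$,*
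$$\sqrt{b/n}\ \sum_j\beta(r_j)_+\ge100\,\varepsilon .$$

*Proof.* We average over $x=\log r^2$ with the weight
$$\omega(x)=\exp\big(-\tfrac12\operatorname{dist}(x,[-0.4L,-0.35L])\big).$$
Put $\bar J(y)=\int\omega(x)e^{y-x}J(e^{y-x})\,dx$. Then $\bar J(y-g)\ge e^{-g/2}\bar J(y)$ for $g\ge0$. By Lemma B.2(2), $\bar J\ge1$ on $[-0.39L,-0.36L]$.

Let $y_i=\log\tau_i$ and $g_i=y_i-y_{i+1}$, so that $\theta_i=1-e^{-g_i}$. Let $l_i$ be the length of $[y_{i+1},y_i]\cap[-0.39L,-0.37L]$. Then $\sum_il_i=L/50$.

The $\omega$-integral of the first term in Lemma B.1 is at least $\frac12\sum_i(M_i-\theta_i\bar J(y_i))$, where $M_i=\int_{y_{i+1}}^{y_i}\bar J$. We have $M_i\ge l_i$ and $M_i\ge2(1-e^{-g_i/2})\bar J(y_i)$. Hence
$$M_i-\theta_i\bar J(y_i)\ge M_i\,\frac{1-e^{-g_i/2}}2\ge\frac{\theta_il_i}4 .$$

Now take a step with $l_i>0$ and $\theta_ik\log(2k)\le c$. Whenever $u_i\in[a,a']$, this step is active and short, $\delta_i=\theta_iu_i$, and $\omega(x)=1$. By Lemma B.2(3), it contributes at least $ck\theta_i^2\ge ck\theta_il_i/2$ to the $\omega$-integral of the second term.

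Let $A=[-0.45L,-0.3L]$. The weight $\omega$ has integral at most $4\gamma^{1/40}$ outside $A$. Therefore
$$\int_A\beta(e^{x/2})_+\,dx\ \ge\ c\sum_i\theta_il_i\Big(1+k\,\mathbf 1[\theta_ik\log(2k)\le c]\Big)-4\gamma^{1/40}.\tag{6}$$

Steps with $g_i<L/(100(N+1))$ account for at most half of $\sum l_i$. The other steps have $\theta_i\ge c\varepsilon\lambda^5/(d\sqrt L)$ and fall into $O(\lambda)$ dyadic classes. So for some $\theta\ge c\varepsilon\lambda^5/(d\sqrt L)$, the steps with $\theta_i\in[\theta,2\theta]$ have $\sum l_i\ge cL/\lambda$. Choose
$$k=\max\big(1,\min(d,\lfloor c/(\theta\lambda)\rfloor)\big).$$
If $k\ge2$, the indicator in (6) equals $1$ for these steps. In all cases the right side of (6) is at least $ck\theta L/\lambda$.

By averaging, some arithmetic progression in $A$ with difference $2\log\Lambda$ has $\sum_j\beta(r_j)_+\ge ck\theta L/\lambda^2$. It has $n\le L$ terms. The quantity in the lemma is thus at least $c\theta\sqrt{kdL}/\lambda^2$. If $k=d$, this is at least $c\varepsilon\lambda^3$. Otherwise $k\ge c/(2\theta\lambda)$, and it is at least $c\sqrt\varepsilon$. Both exceed $100\varepsilon$ when $\varepsilon$ is below a small constant. ∎

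### B.3 Combining the Scales

On $\mathbb R^k$, with $\iota=\sqrt{-1}$ and real $\alpha_j$ satisfying $\sum_j\alpha_j^2\le1$, define
$$p(y)\propto e^{-\|y\|_1}\prod_{j=1}^n\rho(y/r_j),\qquad\Psi(y)=\prod_{j=1}^n\Big(1+\iota\alpha_j\Big(\frac1{\rho(y/r_j)}-1\Big)\Big).$$
The $j$th factor of $\Psi$ has modulus at most $e^{\alpha_j^2/2}$. By Lemma B.2(1), $\log\rho$ and $1/\rho$ are $Ck^2$-Lipschitz.

**Lemma B.4.** *Run (3) with the exact scores of $p$. Up to negligible errors, $\mathbb E_p\Psi=1$ and $\mathbb E\,\Psi(X_N)=\prod_j(1+\iota\alpha_j\beta(r_j))$.*

*Proof.* **The target.** Replace $e^{-\|y\|_1}$ by its averages over grid cubes of side $r_1$. Replace each $\rho(y/r_j)$ by its averages over grid cubes of side $r_j/\Lambda$. This changes $p$ by a negligible relative error. Under the new density, the base-$\Lambda$ digit vectors of $y/r_1$ after the point are independent, and each is distributed as the leading digit vector of a sample from $\rho$. The $j$th digit determines the $j$th factor of $\Psi$ up to negligible error. Since $\int\rho\,(1/\rho-1)=0$, the first claim follows. This also shows that each coordinate has second moment close to $2$.

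**The score.** Let $I_j=(r_j^2/\Lambda,\ r_j^2\Lambda]$. These intervals are adjacent. We claim that for $\tau\in I_j$ and all $x$,
$$\sqrt\tau\,\big\|v_\tau(x)-r_j^{-1}\nabla f_{\tau/r_j^2}(x/r_j)\big\|\ \text{ is negligible.}\tag{7}$$
Substitute $y=x+\sqrt\tau z$. Then $\sqrt\tau v_\tau(x)=\int z\,WAF\big/\int WAF$, with the following three factors.

- $W(z)=\rho(y/r_j)e^{-\|z\|^2/2}$.
- $A(z)$ is the product of $e^{-\|y\|_1}$ and the coarser factors of $p$, normalized so that $A(0)=1$. It satisfies $\|\nabla\log A\|\le Ck^2\Lambda^{-1/2}$.
- $F(z)$ is the product of the finer factors, normalized to have mean $1$. It is periodic with period $\varpi=r_j/(\Lambda\sqrt\tau)\le\Lambda^{-1/2}$.

We have $\varpi\|\nabla\log W\|\le(Ck^2+\|z\|)\Lambda^{-1/2}$. So $\log(WA)$ varies by at most $e(z):=Ck^3(1+\|z\|)\Lambda^{-1/2}$ on the period cell containing $z$, and also $|\log A(z)|\le e(z)$. Replace $F$ by $1$ cell by cell, and then replace $A$ by $1$. The numerator and denominator each change by at most
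$$C\int(1+\|z\|)\,e(z)\,e^{2e(z)}\,W(z)\,dz .$$
The density $W/\int W$ is at most $e^{Ck^3}$ times the standard Gaussian density, so it has Gaussian tails beyond radius $Ck^{3/2}$. The change is therefore a negligible multiple of $\int W$. Finally, $\int zW/\int W=\sqrt\tau\,r_j^{-1}\nabla f_{\tau/r_j^2}(x/r_j)$, which has norm $O(k)$. This proves (7).

Two bounds follow. First, $\sup\|v_\tau\|\le Ck^2/\sqrt\tau$ for all $\tau\le r_1^2\Lambda$. Inside the intervals this follows from (7), and below $I_n$ from the log-Lipschitz bound on $p$. Second, $\nabla f_{\Lambda/2}$ is exponentially small in $\Lambda$, by the Fourier series of $\rho*\phi_{\Lambda/2}$. Since $\sup\|v_\tau\|$ is nonincreasing in $\tau$, it follows that
$$r_j\sqrt\Lambda\,\sup\|v_\tau\|\ \text{ is negligible for all }\tau\ge r_j^2\Lambda/2.\tag{8}$$

**The sampler.** Interpolate (3) as a Brownian motion $X(\tau)$, run with $\tau$ decreasing, that has drift $\kappa_iv_{\tau_i}(X_i)$ during step $i$. For $\tau\le r_1^2\Lambda$ the drift at time $\tau$ is at most $Ck^2/\sqrt\tau$. So $\mathbb E\|X_N-X(r_j^2/\Lambda)\|\le Ck^2r_j\Lambda^{-1/2}$. At negligible cost, we may therefore evaluate the $j$th factor of $\Psi$ at $X(r_j^2/\Lambda)$.

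Now modify the drift at each time $\tau\in I_j$. If the current step $i$ is active for $r_j$, use $r_j^{-1}\nabla f_{\tau_i/r_j^2}(X_i/r_j)$. Otherwise use zero. Active steps have $\kappa_i-1\le\tau_i\le1/\Lambda$. So by (7) and (8), the drift changes by a negligible multiple of $1/\sqrt\tau$. Since $\int d\tau/\tau\le L$ over $\bigcup_jI_j$, Girsanov's theorem and Pinsker's inequality show that the path law changes negligibly in TV.

The modified process has no drift from time $r_j^2\Lambda$ to time $r_j^2\Lambda/2$. After this stretch, $X/r_j\bmod1$ is uniform up to negligible TV error, conditionally on the path before $I_j$. It stays uniform until the first active step, and then follows the chain that defines $\beta(r_j)$. Hence, up to negligible TV error, the points $X(r_j^2/\Lambda)/r_j\bmod1$ are independent outputs of these chains. The second claim follows. ∎

*Proof of Lemma 1.4.* Let $q$ be the product of $b$ copies of $p$ and a standard Gaussian on any remaining coordinates. It satisfies A1, and DDPM acts independently on the blocks.

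Take $\alpha_j=\alpha\mathbf 1[\beta(r_j)>0]$. By Lemma B.3 and continuity, some $\alpha\le1/\sqrt{bn}$ satisfies $b\sum_j\arctan(\alpha_j\beta(r_j))=50\varepsilon$. Let $\Phi$ be the imaginary part of the product of $\Psi$ over the blocks. Then $|\Phi|\le\sqrt e$, and $\Phi$ is $\gamma^{-1/4}$-Lipschitz. By Lemma B.4,
$$\mathbb E\,\Phi(e^{t_N}x_N)-\mathbb E_q\Phi\ge\sin(50\varepsilon)-\varepsilon .$$
Since $\tau_N\le\gamma$, we also have $|\mathbb E_q\Phi(e^{t_N}y)-\mathbb E_q\Phi(y)|\le\varepsilon$. If the output were $(2\varepsilon,\gamma)$-close, Lemma E.1 applied to $\Phi(e^{t_N}\cdot)$ would bound the left side of the display by $10\varepsilon$. This is a contradiction. ∎

## C Sample Complexity of the Full Algorithm

We prove the upper bounds and then Theorem 1.2. Let $B^2=C(d+\log(mN))$, and define the truncated errors
$$e_i=\mathbb E_{q_{t_i}}\min\big(\sigma_{t_i}^2\|\hat s_i-s_{t_i}\|^2,\ B^2\big).$$
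The first lemma refines the clipping argument of [GPPX24].

**Lemma C.1.** *Let $V=\log(2NH)$ for classes of size at most $H$, and $V=PD\log(w\Theta)+P\log(mNd)$ for $\mathcal F$. Under A1 and A2, with probability $0.99$, all minimizers satisfy $\sum_ie_i\lesssim N(\eta+B^2V/m)$.*

*Proof.* Fix a time. Put $g=\sigma(f-s)$ and $\xi=z-\mathbb E[z\mid x]$. The loss of $f$ minus the loss of $s$, multiplied by $\sigma^2$, is $\ell_f=\|g\|^2+2\langle g,\xi\rangle$.

Let $\xi'=\xi\mathbf 1[\|\xi\|\le B]$. By Lemma E.2, $\mathbb E\|\xi-\xi'\|^2\le1/m$, and with probability $0.999$ we have $\xi=\xi'$ on all $mN$ training pairs. Let $\bar g$ be the projection of $g$ onto the ball of radius $B$, and let $\bar\ell_f=\|\bar g\|^2+2\langle\bar g,\xi'\rangle$. When $\|\xi\|\le B$, the loss increases along rays outside that ball, so $\ell_f\ge\bar\ell_f$.

We have $|\bar\ell_f|\le3B\|\bar g\|\le3B^2$. Since $\mathbb E[\xi\mid x]=0$, we also have $\mathbb E\bar\ell_f\ge\frac12\mathbb E\|\bar g\|^2-2/m$. For finite classes, Bernstein's inequality and a union bound give, with probability $0.999$,
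$$\hat{\mathbb E}\,\bar\ell_f\ge\tfrac14\mathbb E\|\bar g\|^2-CB^2V/m\qquad\text{for all $f$ and all times.}\tag{9}$$

For networks, changing each parameter by at most $\zeta$ changes the output by at most $\zeta(Cw\Theta)^{2D}(1+\|x\|)$. With probability $0.999$, all training inputs have norm at most $\mathrm{poly}(mNd)$. Both $\bar\ell_f$ and $\|\bar g\|^2$ are $4B$-Lipschitz in $g$. So (9) extends to $\mathcal F$ from a parameter grid of size $e^{O(V)}$.

Let $g^*$ correspond to the hypothesis in A2, and let $Z_i=\big|\hat{\mathbb E}[\|g^*\|^2+2\langle g^*,\xi'\rangle]\big|$. Then
$$\mathbb EZ_i\le\eta+2\sqrt{\eta/m}+2B\sqrt{\eta/m}\lesssim\eta+B^2/m .$$
On the events above, every minimizer has $\hat{\mathbb E}\bar\ell_f\le\hat{\mathbb E}\ell_f\le Z_i$. Combine this with (9) and apply Markov's inequality to $\sum_iZ_i$. ∎

**Lemma C.2.** *Consider a regular schedule, and let $\theta=\max_i\theta_i=O(L/N)$. The output law $\hat p$ satisfies*
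$$\mathrm{TV}(\hat p,q_{t_N})\lesssim\sqrt{d/\tau_0}+d\theta\sqrt L+\sqrt{\theta\textstyle\sum_ie_i}+\textstyle\sum_ie_i/B^2 .$$
*The same bound holds with untruncated errors in place of the $e_i$ and without the last term.*

*Proof.* Following [JZ25, JZL25], define a reference chain started from $q*\phi_{\tau_0}$. In step $i$ it follows the flow $dX/d\tau=-v_\tau(X)/2$ from $\tau_i$ down to $\tau_i-2\Delta_i$, and then adds $\mathcal N(0,\Delta_iI)$. The flow transports the laws $q*\phi_\tau$, so the marginals of this chain are exactly $q*\phi_{\tau_i}$.

Let $\dot v=\partial_\tau v-\frac12(\nabla v)v$ be the derivative of $v$ along the flow. Differentiating Tweedie's formula gives
$$\tau^{3/2}\partial_\tau v=\mathbb E[z\mid X]-\tfrac12\,\mathbb E\big[(z-\mathbb E[z\mid X])(\|z\|^2-d)\mid X\big].$$
By Jensen and Cauchy–Schwarz, $\tau^3\mathbb E\|\partial_\tau v\|^2\lesssim d^2$. Next, split on the event $\tau\|v\|^2\le Cd$, which fails with probability at most $e^{-d}$. With Lemma E.2 this gives
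$$\tau^3\mathbb E\|(\nabla v)v\|^2\lesssim d\,\tau^2\mathbb E\|\nabla v\|_F^2+1 .$$
The Fisher information identity and integration by parts give $\int\tau\,\mathbb E\|\nabla v\|_F^2\,d\tau\lesssim dL$ over $[\tau_N/2,\tau_0]$. Hence $\int\tau^2\mathbb E\|\dot v\|^2d\tau\lesssim d^2L$ over this range.

The displacement of the flow in step $i$ differs from $\Delta_iv_{\tau_i}$ by at most $C\Delta_i^3\int_{\tau_i-2\Delta_i}^{\tau_i}\mathbb E\|\dot v\|^2$ in mean square. The steps whose integration range contains a given $\tau$ are disjoint and lie within $O(\theta\tau)$ of $\tau$. So they have $\sum\Delta_i^2\lesssim\theta^2\tau^2$.

Let $\tilde v_i$ equal $\hat v_i$ where $\sqrt{\tau_i}\|\hat v_i-v_{\tau_i}\|\le B$, and equal $v_{\tau_i}$ elsewhere. The reference chain and the chain (3) run with $\tilde v_i$ have Gaussian transitions with equal covariances. By the chain rule, the KL divergence of the first from the second is at most a constant times
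$$\frac{d+m_2^2}{\tau_0}+\theta^2d^2L+\sum_i(\kappa_i-1)^2\theta_id+\sum_i\theta_ie_i .$$
The first term accounts for the initial laws, by convexity of KL. The third is $O(\theta^2dL)$.

The chains run with $\tilde v_i$ and with $\hat v_i$ agree until they meet a point where these fields differ. Under the reference chain, that event has probability at most $\sum_ie_i/B^2$. Pinsker's inequality completes the proof. For the untruncated version, take $\tilde v_i=\hat v_i$. ∎

*Proof of the upper bounds in Theorems 1.3 and 1.5(a).* For a regular schedule, $W_2(q_{t_N},q)\le\tau_Nm_2+\sqrt{\tau_Nd}\le\gamma m_2$. Lemmas C.1 and C.2 give
$$\mathrm{TV}(\hat p,q_{t_N})\le\frac\varepsilon2+C\sqrt{\frac{LB^2V}m}+\frac{CNV}m .$$
So $m=\widetilde O\big(V(dL/\varepsilon^2+N/\varepsilon)\big)$ suffices. The second term dominates, which proves Theorem 1.3.

For bounded classes, $\sigma_{t_i}\|\hat s_i\|\le B/2$, because $\log N\ge\lambda$. By Lemma E.2, the untruncated error is then at most $e_i+1/m$. So the term $NV/m$ can be dropped. ∎

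*Proof of Theorem 1.2.* For the upper bound, apply Theorem 1.3 with geometrically spaced $\tau_i$ and $N=\lceil CdL^{3/2}/\varepsilon\rceil$.

For the lower bound, it suffices by Theorem 1.3 to show that a consistent schedule has $N>dL^{3/2}/(\varepsilon\lambda^5)$. Suppose not, and take $q$ from Lemma 1.4. Let $x_i$ be the iterates under exact scores. By coupling, the trained and exact outputs differ in TV by at most
$$\sum_i\mathbb E\min\big(1,\ C_i\|\hat s_i(x_i)-s_{t_i}(x_i)\|\big),$$
where $C_i$ depends only on the schedule. The law of $x_i$ is absolutely continuous with respect to $q_{t_i}$. So there is an $\eta'\in(0,\eta)$ such that this sum is at most $\varepsilon$ whenever all the squared $L^2(q_{t_i})$ errors are at most $\eta'$.

By universal approximation, a large enough network class with $\Theta=2$ approximates every $s_{t_i}$ to squared error $\eta'/2$. In particular, A2 holds. Its parameter set is compact, so the uniform law of large numbers applies. As $m\to\infty$, all minimizers have squared error at most $\eta'$ with probability tending to $1$. Their outputs are then not $(\varepsilon,\gamma)$-close to $q$, contradicting consistency. ∎

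## D Hardness for Bounded Classes

*Proof of Lemma 4.1.* Let $\alpha=10^{-4}$ and $K=\lceil Ck(1+\log(\tau_+/\tau_-))\rceil$. For each $l$ in a range of $K$ consecutive integers, place $2^l$ independent uniform atoms in $[0,1]^k$, each of mass $a_l=\alpha2^{-l}/K$. Add Lebesgue measure on the cube, and normalize to obtain $\mu$.

We choose the range as follows. For every $\tau\in[\tau_-,\tau_+]$ and every $z$ with $k/2\le\|z\|^2\le2k$, it contains the unique $l=l(z)$ with $a_l\phi_\tau(\sqrt\tau z)\in[1,2)$. Start it at the smallest such $l$. Then $2^l\ge\tau_+^{-k/4}$ throughout the range.

Fix $\tau$. A *trial* draws a Gaussian $z$ conditioned on this shell, picks a uniformly random atom $y$ of class $l(z)$, and sets $X=y+\sqrt\tau z$. It *succeeds* if $X\in[\tau^{1/4},1-\tau^{1/4}]^k$ and the other atoms satisfy
$$\sum_{y'\ne y}\operatorname{mass}(y')\,\phi_\tau(X-y')\Big(1+\frac{\|X-y'\|}{\sqrt{k\tau}}\Big)\le\frac1{50}.\tag{10}$$
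Let $U$ be the set of points $X$ arising from successful trials, and put $z^*(X)=z$. By (10), the atom $y$ is determined by $X$.

At $X\in U$, the atom $y$ has unnormalized posterior weight in $[1,2)$. The background has weight in $[0.99,1]$, and its unnormalized first moment of $z$ has norm at most $0.01$. The other atoms are controlled by (10). So $y$ has posterior probability $\pi\in[0.49,0.67]$, and $\|\mathbb E[z\mid X]-\pi z^*\|\le0.02\sqrt k$. This gives the three stated properties.

Let $F$ be the probability that a trial fails, given the atoms. Then $\Pr[X\in U]\ge c(1-F)/K$. It remains to find atoms with $F\le1/2$ at all the given noise levels.

Consider $r$ independent trials with the same random atoms. The summand in (10) integrates over $X$ to at most $2\operatorname{mass}(y')$. So, except with probability $2r^2\tau_+^{k/4}$, the trials pick distinct atoms, and the picked atoms contribute at most $1/100$ to each sum (10).

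Now condition on distinct picks, on the vectors $z$, and on the positions of the unpicked atoms. The $r$ points $X$ are then independent and uniform on shifted cubes. By Markov's inequality, the unpicked atoms contribute more than $1/100$ only on a set of volume $200\alpha$. Each $X$ lands in this set or misses the inner cube with probability at most $1/8$. Hence
$$\mathbb EF^r\le8^{-r}+2r^2\tau_+^{k/4}.$$
With $r=\lceil\log_2(1/\tau_+)\rceil$, this gives $\Pr[F>1/2]<\tau_+$. A union bound over the noise levels finishes the proof. ∎

**The gain from guessing.** Let $k=d-1$ and $V=\lfloor\log_2(H-1)\rfloor$. Suppose $\Pr[X\in U]\ge V/m$, and choose $V$ disjoint cells in $U$, each of probability $1/m$. For $S\subseteq[V]$, let $f_S$ equal $-z^*/\sigma_t$ on the cells in $S$, and equal the score $s_t^\mu$ of $\mu$ elsewhere. Below, the *total loss* is the loss summed over the samples and multiplied by $\sigma_t^2$.

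**Lemma D.1.** *With probability $1-Ce^{-cV}$, some $f_S$ has total loss at least $c_1dV$ below that of $s^\mu_t$, for an absolute constant $c_1>0$.*

*Proof.* Let $S$ consist of the cells that contain exactly one training point, where that point has $z=z^*$. Each such cell saves $\|z^*-\mathbb E[z\mid X]\|^2\ge k/100$. By a Chernoff bound, the number of training points in the cells lies in $[V/2,2V]$ with probability $1-2e^{-cV}$. Given this number, $\mathbb E|S|\ge\frac V6(1-1/V)^{2V}\ge cV$. Changing one of these points changes $|S|$ by at most $2$. McDiarmid's inequality gives the claim. ∎

*Proof of Theorem 1.5(b).* Take $\tau=\tau_-=\tau_+=k^{-10}$ and $q=\mathcal N(0,1)\otimes\mu$. Since $\varepsilon$ is small, $\Pr[X\in U]\ge c/k\ge V/m$. Let $E\subseteq\mathbb R$ have Gaussian measure $2\delta$. The class consists of $s_t$ and the $2^V$ functions
$$\Big(-x^{(1)}+\frac{2\varepsilon}{\sigma_t}\mathbf 1[x^{(1)}\in E],\ \ f_S\Big).$$
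The extra total loss in the first coordinate has mean $8m\varepsilon^2\delta$ and variance $O(m\varepsilon^2\delta)$. If the constant in $m$ is small, it is below $c_1dV$ with probability $0.95$. By Lemma D.1, $s_t$ is not a minimizer with probability $0.9$. Every other hypothesis has error at least $2\varepsilon/\sigma_t$ with probability at least $2\delta$. ∎

For part (a) we need two distant distributions whose scores are close at all times.

**Lemma D.2.** *Let $\nu=\mathcal N(0,1)$. There is a distribution $\nu'$ on $\mathbb R$, with second moment at most $2$, such that:*

1. *$\sigma_t\sup|s_t^{\nu'}-s_t^\nu|\le C\varepsilon/\sqrt L$ for all $t$. The bound improves to $C\gamma^{1/8}$ when $\tau\notin[\gamma,\gamma^{1/4}]$.*
2. *Some $C\gamma^{-3/8}$-Lipschitz function $\Phi$ with $|\Phi|\le2$ has $\mathbb E_{\nu'}\Phi-\mathbb E_\nu\Phi\ge20\varepsilon$.*

*Proof.* Let $j$ range over the $n\asymp L$ integers with $\gamma^{-1/4}\le4^j\le\gamma^{-3/8}$. Put $b=100\varepsilon/\sqrt n$ and
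$$R(y)=\prod_j\big(1+b\cos4^jy\big),\qquad\nu'\propto R\,\nu,\qquad\Phi(y)=\operatorname{Im}\prod_j\Big(1+\frac\iota{\sqrt n}\cos4^jy\Big).$$
A sum $\sum_j\epsilon_j4^j$ with integers $|\epsilon_j|\le2$ vanishes only if all $\epsilon_j=0$. So the averages of $R$, $\Phi$ and $R\Phi$ over a period are $1$, $0$ and $\operatorname{Im}(1+\frac{\iota b}{2\sqrt n})^n\ge25\varepsilon$. The period is at most $2\pi\gamma^{1/4}$, and $\nu$ is uniform modulo the period up to a factor $1\pm\gamma$. This gives Part 2. The second moment bound holds because $R$ has mean $1$ over each of these short periods.

For Part 1, write $\sigma=\sigma_t$. Reversibility of the forward process gives
$$s_t^{\nu'}(x)-s_t^\nu(x)=e^{-t}\big(\log(R*\phi_{\sigma^2})\big)'(e^{-t}x).$$
Write $R=AF$, where $A$ collects the factors with $4^j\sigma\le1$. Then $|(\log A)'|\le Cb\min(1/\sigma,\gamma^{-3/8})$ and $|(\log A)''|\le Cb/\sigma^2$. In particular $A*\phi_{\sigma^2}\asymp A$, and the first bound also holds for $A*\phi_{\sigma^2}$.

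Let $\omega>1/\sigma$ be the smallest $4^j$ appearing in $F$. The frequencies of $F-1$ are distinct nonzero multiples of $\omega$, with coefficients at most $b$. So $F-1$ is the second derivative of a function bounded by $Cb/\omega^2$. Integrating by parts twice gives
$$\big|(R-A)*\phi_{\sigma^2}\big|+\sigma\big|(R-A)*\phi'_{\sigma^2}\big|\le Cb\,(\omega\sigma)^{-2}A .$$
Together these bounds give $\sigma|(\log(R*\phi_{\sigma^2}))'|\le Cb$. If $\tau<\gamma$, then $F=1$ and $\sigma\gamma^{-3/8}\le\gamma^{1/8}$. If $\tau>\gamma^{1/4}$, then $A=1$ and $(\omega\sigma)^{-2}\le2\gamma^{1/4}$. Both cases give the improved bound. ∎

*Proof of the lower bound in Theorem 1.5(a).* Take $\mu$ from Lemma 4.1 for the training times with $\tau_i\in[\gamma,\gamma^{1/4}]$. Let $m=\lfloor c\,dLV/\varepsilon^2\rfloor$. Since $\varepsilon$ is small, $\Pr[X\in U]\ge V/m$ at each of these times.

Let $\Pi$ be the projection onto the ball of radius $C_0\sqrt{d+\lambda}/(2\sigma_t)$. We apply it separately to the first coordinate and to the remaining block. By Lemma E.2, it changes a true score by at most $\eta/(8\sigma_t^2)$ in mean square. It does not change $s_t^\mu$ or $f_S$ on $U$. Consider two instances, both bounded and both satisfying A1 and A2.

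- The data is $\nu'\otimes\mu$. Each class is the singleton $\{(\Pi s_t^{\nu'},\Pi s_t^\mu)\}$.
- The data is $\nu\otimes\mu$. For $\tau_i\notin[\gamma,\gamma^{1/4}]$, the class is the same singleton, which satisfies A2 by Lemma D.2(1). At the other times it consists of $(\Pi s_t^\nu,\Pi s_t^\mu)$ and all $(\Pi s_t^{\nu'},\Pi f_S)$.

In the second instance, put $g=\sigma_t(\Pi s_t^{\nu'}-\Pi s_t^\nu)$, so that $|g|\le C\varepsilon/\sqrt L$. Using $\nu'$ in the first coordinate adds $g^2+2g\,(\sigma_t\Pi s_t^\nu+z^{(1)})$ to the total loss for each sample. This quantity has mean $O(\varepsilon^2/L)$ and is $O(\varepsilon/\sqrt L)$-subgaussian. So with probability $0.95$, at all times, the added total loss is at most
$$C\big(m\varepsilon^2/L+\log(100N)\big)<c_1dV .$$
By Lemma D.1 and $N\le H^c$, with probability $0.9$ every minimizer at every time has first coordinate $\Pi s_t^{\nu'}$.

On this event, the first coordinate of the output has the same law in both instances. If both outputs were $(\varepsilon,\gamma)$-close to their data, Lemma E.1 would give $\mathbb E_{\nu'}\Phi-\mathbb E_\nu\Phi\le10\varepsilon$. This contradicts Lemma D.2(2). So the algorithm fails on one of the two instances with $m$ samples. ∎

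## E Utility Results

The first lemma is immediate from the definition of closeness.

**Lemma E.1.** *If $\hat p$ is $(\varepsilon,\gamma)$-close to $q$ and $\Phi:\mathbb R^d\to[-2,2]$ is $K$-Lipschitz, then $|\mathbb E_{\hat p}\Phi-\mathbb E_q\Phi|\le4\varepsilon+K\gamma m_2$.*

The second collects Tweedie's formulas, their consequences by Jensen's inequality, and the standard formula for the derivative of Fisher information. See, for example, [GPPX24, JZ25].

**Lemma E.2.** *Let $X=y+\sqrt\tau z$ have score $v_\tau$, on $\mathbb R^d$ or on the torus. Then*
$$v_\tau(X)=-\frac{\mathbb E[z\mid X]}{\sqrt\tau},\qquad\nabla v_\tau(X)=\frac{\operatorname{Cov}(z\mid X)-I}\tau,\qquad\mathbb Ee^{\tau\|v_\tau(X)\|^2/4}\le\mathbb Ee^{\|z\|^2/4}=2^{d/2}.$$
*The Fisher information $\mathcal I(\tau)=\mathbb E\|v_\tau(X)\|^2$ satisfies $\mathcal I(\tau)\le d/\tau$ and $\mathcal I'(\tau)=-\mathbb E\|\nabla v_\tau(X)\|_F^2$. Each score is a conditional average of the score at any lower noise level, so $\sup\|v_\tau\|$ is nonincreasing in $\tau$.*

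**Lemma E.3 (Table lookup).** *Let $a,b$ be powers of two and $V=a^2b^2$. Let $S$ be any set of open unit cells in $[0,V]$. Some ReLU network of width $O(a)$, depth $O(b+\log^2V)$ and parameters in $[-2,2]$ computes a function $\psi:\mathbb R\to[0,1]$ that equals $1$ on the middle half of each cell of $S$ and vanishes outside the cells of $S$.*

*Proof.* Clamp the input $u$ to $[0,V]$, and first suppose $\operatorname{dist}(u,\mathbb Z)\ge1/8$. Each binary digit of $\lfloor u\rfloor$ takes one comparison and one multiplication by a power of two. So $O(\log^2V)$ layers split $\lfloor u\rfloor$ into indices $i_1,i_2\in[a]$ and $i_3,i_4\in[b]$. They also form the one-hot vectors $E,E'\in\{0,1\}^a$ of $i_1$ and $i_2$.

Store the table in the weights
$$T(i_1,i_2,i_3)=\sum_{j=1}^b2\cdot3^{-j}\,\mathbf 1[(i_1,i_2,i_3,j)\in S]\in[0,1].$$
In stage $l=1,\dots,b$, add to an accumulator the quantity
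$$\sum_{r'}\Big(\sum_rT(r,r',l)E_r+E'_{r'}-1-|i_3-l|\Big)_+ .$$
Here $i_3-l$ is kept in a counter that decreases by one per stage. Each stage takes $O(1)$ layers of width $O(a)$, and the accumulator ends at $T=T(i_1,i_2,i_3)$.

In stage $j=1,\dots,b$ of a second pass, compute the bit $\beta=\min(1,(3T-1)_+)$, update $T\leftarrow3T-2\beta$, and accumulate $(\beta-|i_4-j|)_+$. The result is $\mathbf 1[\lfloor u\rfloor\in S]$. It is nonnegative for every input, including those near an integer.

Finally, take the minimum of this result with $\min\big(1,(8\operatorname{dist}(u,\mathbb Z)-1)_+\big)$, which tent maps compute in $O(\log V)$ layers. ∎
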